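# Guaranteed Delay in Data-Efficient Decentralized Quickest Change Detection: A Minimum-Cut Formula

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fixed network of independent sensors is monitored for a change in distribution. The false alarm rate may not exceed $\alpha$, and without a change sensor $\ell$ may be on for at most a fraction $\beta_\ell$ of the time up to the alarm. For the mean delay, it is known that sleeping, binary messages and the absence of feedback cost nothing to first order. The criterion here is the delay that can be guaranteed with probability $1-\delta$. Its optimal value is found to first order as $\alpha\to0$, for every pattern of wake-up links between the sensors. The observations are i.i.d. before and after the change, with finite Kullback–Leibler divergences in both directions. The result is uniform over $\exp(-\alpha^{-1/2})\le\delta\le1/2$ and $\beta_\ell\ge|\log\alpha|^{-c}$, for any fixed $c\in(0,1)$. The optimum is given by a minimum cut. The formula identifies the duty cycles below which sleeping is no longer free, and shows that feedback can shorten the guaranteed delay by an arbitrarily large factor. One algorithm with occasional binary messages attains the optimum without knowing $\delta$, the post-change distributions, or which sensors are affected.

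## 1. INTRODUCTION

A battery-powered sensor network that watches a bridge or a pipeline must keep its sensors off most of the time, and must still react quickly when something happens. Banerjee and Veeravalli (2014) showed that these demands are compatible when reaction time is measured by the mean delay. In their DE-All algorithm, each sensor decides by itself when to sleep and sends only an occasional bit. As the false alarm rate $\alpha$ tends to zero, its mean delay matches that of the best centralized procedure that uses every observation. To first order, therefore, the mean delay does not depend on the duty cycles or on whether sensors can wake one another. It gives a designer no guidance on either choice.

In safety applications the requirement is often a deadline: the alarm must come within $d$ time slots of the change, except with probability $\delta$. The smallest such $d$ is called the *latency*. In this paper we determine the optimal latency of a duty-cycled network of independent sensors. Under the assumptions of Section 2, it is asymptotically

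$$
T=\inf_{\rho>0}\frac{|\log\delta|+\rho|\log\alpha|}{K(\rho)},\qquad
K(\rho)=\min_U\Big\{\sum_{\ell\in U}R_\ell(\rho)+\sum_{\ell\notin U}\beta_\ell D(f_{0,\ell}\|f_{1,\ell})\Big\}.
$$

Here $f_{0,\ell}$ and $f_{1,\ell}$ are the pre- and post-change densities at sensor $\ell$, and $\beta_\ell$ is its duty cycle. The quantity $R_\ell(\rho)$ is the Rényi divergence of order $\rho/(1+\rho)$ of $f_{0,\ell}$ from $f_{1,\ell}$. The minimum is over the sets $U$ of sensors from which no wake-up link leaves.

The cut describes the likeliest way to miss a deadline. The sensors in $U$ wake up but see weak evidence. The others see data that look as if nothing had changed, so they keep sampling slowly and only a few of their observations need to be misleading.

The main consequences are as follows.

1. **Sleeping is free only above a critical duty cycle.** For Gaussian mean shifts and $\delta=\alpha$, sensors without feedback lose nothing if and only if each is allowed to be on at least half of the time.
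2. **Feedback matters to first order, even for independent sensors.** One wake-up link can reduce the latency by an arbitrarily large factor. For $L$ sensors and given parameters, $L-1$ well-chosen one-way links are as good as full feedback.
3. **One algorithm is optimal for all quantiles at once.** The DE-Quota algorithm proposed below needs only the pre-change distributions, and it remains first-order optimal for the mean. By contrast, in the ten-sensor example of Banerjee and Veeravalli (2014) with $\delta=\alpha$, the latency of DE-All is asymptotically more than ten times the optimum.

## 2. Problem Formulation

There are $L$ sensors. The real random variables $X_{n,\ell}$ are independent over time $n\ge1$ and over sensors $\ell$. The density of $X_{n,\ell}$ is $f_{0,\ell}$ for $n<\gamma$ and $f_{1,\ell}$ for $n\ge\gamma$. We write $\mathbb P_\gamma$ for this law and $\mathbb P_\infty$ for the law without a change. Put

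$$
I_\ell=D(f_{1,\ell}\|f_{0,\ell}),\qquad J_\ell=D(f_{0,\ell}\|f_{1,\ell}),\qquad I=\sum_\ell I_\ell .
$$

We assume that all $I_\ell$ and $J_\ell$ are finite and that $I>0$. Unaffected sensors, with $f_{1,\ell}=f_{0,\ell}$, are allowed.

Let $S_{n,\ell}=1$ if $X_{n,\ell}$ is taken and $S_{n,\ell}=0$ if it is skipped. Let $\mathcal I_{n,\ell}$ consist of these indicators and the observations taken at sensor $\ell$ up to time $n$.

The wake-up links are described by a relation $k\preceq\ell$, read "$\ell$ hears $k$". It is reflexive, and it is transitive because messages can be relayed. A set $U$ of sensors is *closed* if $k\in U$ and $k\preceq\ell$ imply $\ell\in U$. The two extreme cases are:

- *No feedback*, as in Banerjee and Veeravalli (2014). Each sensor hears only itself, and every set is closed.
- *Full feedback*. Each sensor hears all the others, and only the empty set and the whole network are closed.

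A policy $\Pi$ specifies each $S_{n,\ell}$, for all $n\ge1$, as a function of $\{\mathcal I_{n-1,k}:k\preceq\ell\}$ and a common random seed independent of the data. It also specifies an alarm time $\tau\ge1$. This is a stopping time for $\boldsymbol{\mathcal I}_n$, which consists of the seed and all the $\mathcal I_{n,\ell}$. Our lower bound thus allows unlimited communication along the links and to the fusion center. Our algorithm uses only binary messages.

The false alarm rate and the pre-change duty cycles are

$$
\mathsf{FAR}(\Pi)=\frac1{\mathbb E_\infty\tau},\qquad
\mathsf{PDC}_\ell(\Pi)=\limsup_{n\to\infty}\frac{\mathbb E_\infty\sum_{i\le\tau\wedge n}S_{i,\ell}}{\mathbb E_\infty[\tau\wedge n]} .\tag{2.1}
$$

Banerjee and Veeravalli (2014) use this duty cycle with $\tau$ replaced by $\infty$. That version cannot support a lower bound involving the duty cycles. A policy could take every observation, force an alarm at a very late time, sleep afterwards, and have duty cycle zero. We therefore count only the slots up to the alarm. Our algorithm meets the constraints under both definitions.

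In analogy with the criteria of Lorden (1971) and Pollak (1985), define the worst-case and conditional latencies

$$
\begin{aligned}
\mathsf{WLAT}_\delta(\Pi)&=\min\{d:\ \sup_\gamma\operatorname{ess\,sup}\mathbb P_\gamma(\tau\ge\gamma+d\mid\boldsymbol{\mathcal I}_{\gamma-1})\le\delta\},\\
\mathsf{CLAT}_\delta(\Pi)&=\min\{d:\ \sup_\gamma\mathbb P_\gamma(\tau\ge\gamma+d\mid\tau\ge\gamma)\le\delta\}.
\end{aligned}
$$

The second supremum is over $\gamma$ with $\mathbb P_\infty(\tau\ge\gamma)>0$. Clearly $\mathsf{CLAT}_\delta\le\mathsf{WLAT}_\delta$. Lorden's mean delay is

$$
\mathsf{WADD}(\Pi)=\sup_\gamma\operatorname{ess\,sup}\mathbb E_\gamma[(\tau-\gamma)^+\mid\boldsymbol{\mathcal I}_{\gamma-1}].
$$

**Problem 2.1.** Minimize $\mathsf{WLAT}_\delta(\Pi)$ subject to $\mathsf{FAR}(\Pi)\le\alpha$ and $\mathsf{PDC}_\ell(\Pi)\le\beta_\ell$ for all $\ell$.

**Problem 2.2.** Minimize $\mathsf{CLAT}_\delta(\Pi)$ subject to the same constraints.

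Write $A=|\log\alpha|$ and $B=|\log\delta|$, and fix $c\in(0,1)$. We let $\alpha\to0$ with $L$, the links and the densities fixed. The other parameters may vary with $\alpha$ in the range

$$
A^{-c}\le\beta_\ell\le1,\qquad \log2\le B\le\alpha^{-1/2}.\tag{2.2}
$$

Some upper limit on $B$ is necessary, because an alarm at the fixed time $\lceil1/\alpha\rceil$ has latency at most $\lceil1/\alpha\rceil$ for every $\delta$.

## 3. Mean Delay and Latency: Existing Literature

In the ALL scheme of Mei (2005), each sensor runs a CuSum and reports whether it exceeds $AI_\ell/I$. The alarm is raised when all sensors say yes together. The DE-All algorithm replaces each CuSum by the DE-CuSum of Banerjee and Veeravalli (2013). That statistic skips observations after falling below zero, and it never exceeds the CuSum statistic. Banerjee and Veeravalli (2014) prove that DE-All has $\mathsf{WADD}\sim A/I$, which is the lower bound of Lorden (1971) and Lai (1998). They assume fixed duty cycles, a known change at every sensor, and finite third moments.

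Related work on the mean delay treats unknown affected sensors (Mei, 2010), second-order terms under limited communication (Fellouris and Moustakides, 2012), and budgets on several experiments (Lubenia and Banerjee, 2026).

For one fully observed stream, Poor (1998) penalizes long delays exponentially. Huang and Veeravalli (2024) study latency in that setting, with a finite-horizon false alarm constraint, and obtain bounds of matching order. Ebrahimzadeh and Tchamkerten (2015) determine how rarely one stream can be sampled if a transient change is to be caught with probability tending to one. We know of no earlier determination of the optimal latency of a duty-cycled network.

When all $\beta_\ell=1$, our formula reduces to the trade-off between the two error exponents in hypothesis testing (Hoeffding, 1965; Blahut, 1974). It is expressed through the Rényi divergence

$$
R_\ell(\rho)=-(1+\rho)\log\int f_{0,\ell}^{\rho/(1+\rho)}f_{1,\ell}^{1/(1+\rho)},\qquad\rho\ge0 .
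$$

We use the following standard facts; see van Erven and Harremoës (2014).

**(R1)** $R_\ell(\rho)=\min_q\{D(q\|f_{1,\ell})+\rho D(q\|f_{0,\ell})\}$. The unique minimizer is $q_{\rho,\ell}\propto f_{0,\ell}^{\rho/(1+\rho)}f_{1,\ell}^{1/(1+\rho)}$.

**(R2)** $R_\ell(\rho)\uparrow J_\ell$ as $\rho\uparrow\infty$, and $R_\ell(\rho)/\rho\uparrow I_\ell$ as $\rho\downarrow0$.

**(R3)** Along a refining sequence of finite partitions that generates the Borel sets, the Rényi and Kullback–Leibler divergences of the quantized laws increase to those of the original laws.

The function $R_\ell$ is smooth on $(0,\infty)$. By (R1), it is concave with $R_\ell'(\rho)=D(q_{\rho,\ell}\|f_{0,\ell})\le I_\ell$. It is strictly concave when $I_\ell>0$, because different values of $\rho$ then have different minimizers.

We also use a form of the data processing inequality. For any event $F$, with $\mathrm H$ the binary entropy,

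$$
D(Q\|P)\ge Q(F)\log\frac1{P(F)}-\mathrm H(Q(F)).\tag{3.1}
$$

## 4. The DE-Quota Algorithm

The algorithm differs from DE-All in three ways. A sensor without evidence samples at a steady low rate. Evidence is measured by the divergence of an empirical distribution from $f_{0,\ell}$. Finally, the share of the threshold assigned to each sensor, its *quota*, rotates, so that one unlucky sensor cannot hold up the alarm.

The empirical divergence is Hoeffding's (1965) statistic, used with growing partitions as in Tusnády (1977). The quotas emulate the sum of local statistics of Mei (2010). Switching between two sampling rates is familiar from quality control (Reynolds et al., 1990).

Fix refining finite partitions $\mathcal C_1,\mathcal C_2,\ldots$ of the real line that generate the Borel sets, where $\mathcal C_j$ has at most $j$ cells. Set

$$
m=\lceil A^{(1+c)/2}\rceil,\qquad j=\lceil\log m\rceil,\qquad\kappa=(j+1)\log(m+1),
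$$

$$
m_\ell=\lfloor\beta_\ell m\rfloor-L-1,\qquad M=\lfloor m^{1/L}\rfloor,\qquad h=A+(L+1)\log2 .
$$

We take $\alpha$ small enough that $m_\ell\ge1$, $(M+1)^{L-1}\le m$ and $m^2\alpha\le1$. A superscript $(j)$ denotes quantization by $\mathcal C_j$.

Divide time into blocks of $m$ slots. A *quota vector* is a vector $v$ of $L$ nonnegative integers with sum $M$. There are at most $m$ such vectors. Assign one to each slot so that each occurs in every block.

**Algorithm 4.1 (DE-Quota).** Start with $W_{0,\ell}=0$ for all $\ell$. In block $b\ge1$, do the following.

1. Each sensor $k$ with $W_{b-1,k}>0$ sends one wake-up bit. Sensor $\ell$ is *alert* if $W_{b-1,k}>0$ for some $k\preceq\ell$, and is *dozing* otherwise.
2. An alert sensor takes all $n_{b,\ell}=m$ observations of the block. A dozing sensor takes the first $n_{b,\ell}=m_\ell$.
3. In a slot with quota vector $v$, sensor $\ell$ sends a "1" if $v_\ell>0$ and $W_{b-1,\ell}\ge v_\ell h/M$. The fusion center raises the alarm if every sensor with $v_\ell>0$ sends a "1".
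4. At the end of the block, let $\hat p_{b,\ell}$ be the empirical distribution on $\mathcal C_j$ of the observations just taken. Update
$$
G_{b,\ell}=n_{b,\ell}\,D(\hat p_{b,\ell}\|f^{(j)}_{0,\ell}),\qquad W_{b,\ell}=(W_{b-1,\ell}+G_{b,\ell}-\kappa)^+ .
$$

We denote this policy by $\Pi_{\rm Q}$. It uses neither $\delta$ nor the $f_{1,\ell}$. With $h'=h(1+L/M)$, it satisfies

$$
\begin{aligned}
\text{alarm in block }b\ &\Longrightarrow\ \textstyle\sum_\ell W_{b-1,\ell}\ge h,\\
\textstyle\sum_\ell W_{b-1,\ell}\ge h'\ &\Longrightarrow\ \text{alarm by the end of block }b .
\end{aligned}\tag{4.1}
$$

The second implication holds because then $\sum_\ell\lfloor MW_{b-1,\ell}/h\rfloor\ge M$, so some quota vector is met by all sensors.

## 5. Asymptotic Optimality of the DE-Quota Algorithm

For a set $U$ of sensors let

$$
K_U(\rho)=\sum_{\ell\in U}R_\ell(\rho)+\sum_{\ell\notin U}\beta_\ell J_\ell ,
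$$

and define

$$
K(\rho)=\min_{U\text{ closed}}K_U(\rho),\qquad T=T(A,B)=\inf_{\rho>0}\frac{B+\rho A}{K(\rho)} .\tag{5.1}
$$

The function $K$ is continuous, concave, nondecreasing and bounded. It vanishes only at $\rho=0$. For $A,B>0$, the ratio in (5.1) therefore diverges at both ends, and the infimum is attained.

**Theorem 5.1.** *Assume the model of Section 2, with all $I_\ell,J_\ell$ finite and $I>0$. The following hold as $\alpha\to0$, uniformly over the range (2.2).*

*(i) Every policy with $\mathsf{FAR}\le\alpha$ and $\mathsf{PDC}_\ell\le\beta_\ell$ for all $\ell$ satisfies*
$$
\mathsf{CLAT}_\delta(\Pi)\ge(1-o(1))\,T(A,B).
$$

*(ii) The DE-Quota algorithm meets these constraints, and*
$$
\mathsf{WLAT}_\delta(\Pi_{\rm Q})\le(1+o(1))\,T(A,B),\qquad\mathsf{WADD}(\Pi_{\rm Q})\le(1+o(1))\,A/I .
$$
*Without a change, a given sensor originates a message in a given block with probability at most $1/m$.*

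The proof is in Section 7. Thus $T$ is the first-order value of both Problem 2.1 and Problem 2.2. In the two extreme architectures,

$$
K_{\text{no feedback}}=\sum_\ell\min\{R_\ell,\beta_\ell J_\ell\},\qquad
K_{\text{full feedback}}=\min\Big\{\sum_\ell R_\ell,\sum_\ell\beta_\ell J_\ell\Big\}.
$$

Let $T_1$ be the value of $T$ when all $\beta_\ell=1$, in which case $K=\sum_\ell R_\ell$. Let $\rho_1$ be the corresponding minimizer in (5.1). It is unique by strict concavity.

**Corollary 5.1 (When sleeping is free).** *We have $T=T_1$ if and only if*
$$
\sum_{\ell\in V}\beta_\ell J_\ell\ge\sum_{\ell\in V}R_\ell(\rho_1)
$$
*for every set $V$ of sensors that hears no sensor outside $V$. Without feedback, this says that $\beta_\ell\ge R_\ell(\rho_1)/J_\ell$ at every affected sensor.*

*Proof.* We have $K\le\sum_\ell R_\ell$, the infimum in (5.1) is attained, and $\rho_1$ is unique. Hence $T=T_1$ exactly when $K(\rho_1)=\sum_\ell R_\ell(\rho_1)$. The sets $V$ are the complements of the closed sets, so this is the stated condition. ∎

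**Corollary 5.2 (Few links suffice).** *Given the densities, $A$, $B$ and the $\beta_\ell$, some network with at most $L-1$ one-way links has the same $T$ as full feedback.*

*Proof.* Fix the $\rho$ that is optimal under full feedback, and put $u_\ell=\beta_\ell J_\ell-R_\ell(\rho)$. Then

$$
K_U(\rho)=\sum_\ell\min\{R_\ell(\rho),\beta_\ell J_\ell\}+\sum_{\ell\notin U}u_\ell^++\sum_{\ell\in U}u_\ell^- .
$$

Regard $u_k^+$ as a supply and $u_\ell^-$ as a demand. Repeatedly pick a sensor $k$ with remaining supply and a sensor $\ell$ with remaining demand, ship as much as possible, and let $\ell$ hear $k$. Each step exhausts a sensor, so there are at most $L-1$ steps. The total shipped is $\min\{\sum u_\ell^+,\sum u_\ell^-\}$. The relation is transitive because no sensor both ships and receives.

If $U$ is closed, every link from $k$ to $\ell$ has $k\notin U$ or $\ell\in U$. The last two sums above are therefore together at least the total shipped. This gives $K(\rho)\ge K_{\text{full feedback}}(\rho)$. The reverse inequality holds for every network and every $\rho$. ∎

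## 6. Numerical Results

The numbers in this section are evaluations of first-order formulas, not simulations. Let $f_{0,\ell}=\mathcal N(0,1)$ and $f_{1,\ell}=\mathcal N(\theta_\ell,1)$. Then $I_\ell=J_\ell=\theta_\ell^2/2$, and $R_\ell(\rho)=sI_\ell$ with $s=\rho/(1+\rho)$.

**A common duty cycle.** If all $\beta_\ell=\beta$, then $K=I\min\{s,\beta\}$ for every network. Minimizing in (5.1) gives

$$
T=\begin{cases}\dfrac{(\sqrt A+\sqrt B)^2}{I},&\beta\ge\beta_{\rm cr},\\[2ex]\dfrac1I\Big(\dfrac A{1-\beta}+\dfrac B\beta\Big),&\beta<\beta_{\rm cr},\end{cases}
\qquad\text{where }\ \beta_{\rm cr}=\frac{\sqrt B}{\sqrt A+\sqrt B}.
$$

**The value of one link.** Take two sensors with $I_1=pI$, $I_2=(1-p)I$ and $\beta_1=1$. Fix $B/A$ so that $\beta_{\rm cr}=p$. If sensor 2 hears sensor 1, Corollary 5.1 gives $T=T_1$ for every $\beta_2$. Without the link, $K=sI_1+\min\{s,\beta_2\}I_2$, and $T/T_1\to1/p$ as $\beta_2\to0$. Since $p\in(0,1)$ is arbitrary, the gain from one link is unbounded.

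**Comparison with DE-All.**

**Proposition 6.1.** *Consider $L$ identical Gaussian sensors, with $B/A$ fixed. For any sleep parameters, the DE-All algorithm with threshold $A$ satisfies*
$$
\mathsf{CLAT}_\delta\ge(1-o(1))\,d_0,\qquad d_0=\big(\sqrt{LB}+\sqrt{LB+A}\big)^2/I .
$$

*Proof.* Take $\gamma=1$ and $d=\lfloor(1-\epsilon)d_0\rfloor$. An alarm requires the CuSum statistic of sensor 1 to exceed $A/L$. Under $\mathbb P_1$, the log-likelihood ratios at that sensor are $\mathcal N(I_1,2I_1)$.

Let $Q$ change the mean of the first $d$ of them to $a=A/(Ld_0)$. Under $Q$, the CuSum statistic up to time $d$ is at most $ad+O_P(\sqrt d)$. Since $ad\le(1-\epsilon)A/L$, we get $Q(\tau>d)\to1$. The definition of $d_0$ gives

$$
D(Q\|\mathbb P_1)=\frac{d(I_1-a)^2}{4I_1}\le(1-\epsilon)B .
$$

By (3.1), $\mathbb P_1(\tau>d)>\delta$ for small $\alpha$. ∎

The table gives latencies in units of the optimal mean delay $A/I$, for $L=10$ identical sensors. The duty cycle $0.65$ is the one used by Banerjee and Veeravalli (2014).

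| $B/A$ | Optimum, $\beta=1$ | Optimum, $\beta=0.65$ | Optimum, $\beta=0.1$ | DE-All, lower bound |
|---|---|---|---|---|
| 0.1 | 1.73 | 1.73 | 2.11 | 5.82 |
| 1 | 4.00 | 4.00 | 11.11 | 41.97 |
| 4 | 9.00 | 9.01 | 41.11 | 161.99 |

## 7. Proof of Theorem 5.1

Write $\beta_*=\min_\ell\beta_\ell$ and $\Delta=\sum_\ell\beta_\ell J_\ell$.

### 7.1. Two lemmas on the cut formula

**Lemma 7.1.** *For each $\epsilon\in(0,1)$ there are constants $r\ge1$ and $C$, depending only on $\epsilon$ and the densities, such that the following hold with $\rho_0=\beta_*/r$.*

*(a) $K(\rho)\le\rho I$ for all $\rho$. For $\rho\le\rho_0$, $K(\rho)=\sum_\ell R_\ell(\rho)\ge(1-\epsilon)\rho I$.*

*(b) Some $\rho\in[\rho_0,r]$ satisfies $(B+\rho A)/K(\rho)\le T/(1-\epsilon)$.*

*(c) $A/I\le T\le B/((1-\epsilon)\Delta)+CA$.*

*Proof.* By (R2), we can choose $r$ so that, for all $\ell$,

$$
I_\ell\le rJ_\ell,\qquad R_\ell(r)\ge(1-\epsilon)J_\ell,\qquad R_\ell(\rho)\ge(1-\epsilon)\rho I_\ell\quad(\rho\le1/r).
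$$

(a) The whole network is closed, so $K(\rho)\le\sum_\ell R_\ell(\rho)\le\rho I$. For $\rho\le\rho_0$ we have $R_\ell(\rho)\le\rho_0I_\ell\le\beta_\ell J_\ell$, so the whole network attains the minimum.

(b) Let $\rho$ attain the infimum in (5.1). If $\rho>r$, replace it by $r$. The numerator decreases, and $K(r)\ge(1-\epsilon)K(\rho)$. If $\rho<\rho_0$, replace it by $\rho_0$. Then $B/K$ does not increase, and by (a), $\rho/K(\rho)$ increases by a factor of at most $1/(1-\epsilon)$.

(c) The lower bound follows from (a). Let $\bar\beta$ be the largest duty cycle of an affected sensor. By concavity,

$$
R_\ell(r\bar\beta)\ge\bar\beta R_\ell(r)\ge(1-\epsilon)\beta_\ell J_\ell ,
$$

so $K(r\bar\beta)\ge(1-\epsilon)\Delta$. Take $\rho=r\bar\beta$ in (5.1), and use $\Delta\ge\bar\beta\min\{J_\ell:J_\ell>0\}$. ∎

The next lemma turns minimum cuts into a pattern of misleading data. In a window of $d$ slots, sensor $\ell$ will follow $f_{0,\ell}$ first and $q_{\rho,\ell}$ during the last $t_\ell$ slots.

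**Lemma 7.2.** *Let $A',B'>0$, and let $d\le T(A',B')$ be a positive integer. There are $\rho\ge0$ and integers $t_\ell\in[0,d]$, with $t_k\le t_\ell$ whenever $k\preceq\ell$, such that*

$$
\sum_\ell t_\ell D(q_{\rho,\ell}\|f_{0,\ell})\le A'+I,\tag{7.1}
$$

$$
\sum_\ell\big[t_\ell D(q_{\rho,\ell}\|f_{1,\ell})+(d-t_\ell)\beta_\ell J_\ell\big]\le B'.\tag{7.2}
$$

*Proof.* Let $\rho$ maximize $dK(\rho)-\rho A'$ over $[0,\infty)$. The maximum is at most $B'$, because $d\le T(A',B')$.

Suppose $\rho=0$. The right derivative of $K$ at zero is $I$, so $dI\le A'$. Take all $t_\ell=d$. Since $q_{0,\ell}=f_{1,\ell}$, both inequalities hold.

Suppose $\rho>0$. As $K$ is a minimum of finitely many smooth functions, there are closed sets $U^+$ and $U^-$ attaining $K(\rho)$ whose slopes $x^+=K'_{U^+}(\rho)$ and $x^-=K'_{U^-}(\rho)$ are the left and right derivatives of $K$. Optimality of $\rho$ gives $dx^-\le A'\le dx^+$, and both slopes lie in $[0,I]$.

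Let $d^+$ be the least integer in $[0,d]$ such that

$$
x:=d^+x^++(d-d^+)x^-\ge A'.
$$

Then $x\le A'+I$. Set

$$
t_\ell=d^+\mathbb I\{\ell\in U^+\}+(d-d^+)\mathbb I\{\ell\in U^-\}.
$$

These integers are monotone along $\preceq$, because both sets are closed. The left side of (7.1) equals $x$. By (R1), the left side of (7.2) equals $dK(\rho)-\rho x$, which is at most $dK(\rho)-\rho A'\le B'$. ∎

### 7.2. The lower bound

Suppose that (i) fails. Then there are $\epsilon\in(0,1/2)$, a sequence $\alpha\to0$, parameters in (2.2), and feasible policies with

$$
\mathsf{CLAT}_\delta\le d:=\lfloor(1-2\epsilon)T\rfloor .
$$

By Lemma 7.1(c) and (2.2),

$$
d\to\infty,\qquad\alpha d/\beta_*\to0 .\tag{7.3}
$$

**Step 1: the misleading data.** Passing to a subsequence, we are in one of two cases.

- *Case 1: $T/A$ is bounded.* Since $T(A,B)$ is homogeneous of degree one, Lemma 7.2 applies with $A'=(1-\epsilon)A$ and $B'=(1-\epsilon)B$.
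- *Case 2: $T/A\to\infty$.* Take all $t_\ell=0$. Lemma 7.1(c) gives $T\Delta\le(1+o(1))B/(1-\epsilon)$, so eventually $d\Delta\le(1-\epsilon)B$.

In both cases (7.2) holds with $B'=(1-\epsilon)B$. Let $\mathbb Q_\gamma$ be the product law under which $X_{n,\ell}$ has density $q_{\rho,\ell}$ for $\gamma+d-t_\ell\le n<\gamma+d$, and density $f_{0,\ell}$ otherwise.

**Step 2: a random change point.** We weight change points by their survival probabilities, as in Pollak and Tartakovsky (2009). For a horizon $n_0$, put $z=\mathbb E_\infty[\tau\wedge n_0]$. Define joint laws of a change point $\Gamma\in\{1,\ldots,n_0\}$, the seed and the data by

$$
\bar P(\Gamma=\gamma,\ \cdot\ )=P(\ \cdot\ \cap\{\tau\ge\gamma\})/z .
$$

Taking $P=\mathbb P_\infty$, $\mathbb P_\gamma$ and $\mathbb Q_\gamma$ gives probability measures $\bar P_0$, $\bar P_1$ and $\bar Q$. They agree on $\Gamma$, the seed and the data before $\Gamma$.

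Let $F=\{\tau<\Gamma+d\}$. The latency assumption gives $\bar P_1(F^c)\le\delta$. Each value of $\tau$ belongs to at most $d$ windows, so $\bar P_0(F)\le d/z$. For $0\le i<d$,

$$
\begin{aligned}
\bar P_0(S_{\Gamma+i,\ell}=1,\,F^c)
&\le\frac1z\sum_{\gamma\le n_0}\mathbb P_\infty(S_{\gamma+i,\ell}=1,\ \tau\ge\gamma+i)\\
&\le\frac1z\,\mathbb E_\infty\sum_{n\le\tau\wedge n_0}S_{n,\ell}+\frac{d\,\mathbb P_\infty(\tau>n_0)}z .
\end{aligned}
$$

The last term is at most $d/n_0$. By the two constraints, for each policy we can fix $n_0$ so large that

$$
\bar P_0(F)\le2\alpha d,\qquad\bar P_0(S_{\Gamma+i,\ell}=1)\le\beta_\ell+3\alpha d\quad\text{for all }\ell\text{ and }0\le i<d .\tag{7.4}
$$

**Step 3: the alarm is late under $\bar Q$.** We claim that $\bar Q(F)\to0$. In Case 2, $\bar Q=\bar P_0$, and the claim follows from (7.3) and (7.4).

In Case 1, let $\Lambda=\log(d\bar Q/d\bar P_0)$, computed from all the variables, whether taken or skipped. Under $\bar Q$ it is a sum of at most $Ld=O(A)$ independent terms $\log(q_{\rho,\ell}/f_{0,\ell})$. By (7.1), its mean is at most $(1-\epsilon)A+I$.

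These terms are uniformly integrable over $\rho\ge0$. Indeed, with $c_\ell=\int\min(f_{0,\ell},f_{1,\ell})>0$,

$$
q_{\rho,\ell}\le\frac{f_{0,\ell}+f_{1,\ell}}{c_\ell},\qquad
\Big|\log\frac{q_{\rho,\ell}}{f_{0,\ell}}\Big|\le\Big|\log\frac{f_{1,\ell}}{f_{0,\ell}}\Big|+\log\frac1{c_\ell},
$$

and the last bound is integrable under both densities. The weak law of large numbers for uniformly integrable arrays gives $\bar Q(\Lambda>(1-\epsilon/2)A)\to0$. Hence

$$
\bar Q(F)\le o(1)+e^{(1-\epsilon/2)A}\,\bar P_0(F)\le o(1)+2d\,e^{-\epsilon A/2}\to0 .
$$

**Step 4: the misleading data are too likely.** Restrict $\bar Q$ and $\bar P_1$ to $(\Gamma,\boldsymbol{\mathcal I}_{\Gamma+d-1})$, which determines $F$. Sampling decisions depend only on the past and the seed. By the chain rule, only observations that are taken contribute to the divergence, so

$$
D(\bar Q\|\bar P_1)\le\sum_\ell\Big[J_\ell\sum_{0\le i<d-t_\ell}\bar Q(S_{\Gamma+i,\ell}=1)+t_\ell D(q_{\rho,\ell}\|f_{1,\ell})\Big].
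$$

Here the network structure enters. By transitivity, $S_{n,\ell}$ is a function of the seed and the earlier variables at sensors $k\preceq\ell$. These sensors have $t_k\le t_\ell$, so under $\bar Q$ they all follow their pre-change laws during the first $d-t_\ell$ slots of the window. Therefore

$$
\bar Q(S_{\Gamma+i,\ell}=1)=\bar P_0(S_{\Gamma+i,\ell}=1)\qquad(0\le i<d-t_\ell).
$$

Now (7.2)–(7.4) give

$$
D(\bar Q\|\bar P_1)\le(1+3\alpha d/\beta_*)(1-\epsilon)B=(1-\epsilon+o(1))B .
$$

On the other hand, (3.1) applied to $F^c$, together with Step 3, gives $D(\bar Q\|\bar P_1)\ge(1-o(1))B-o(1)$. Since $B\ge\log2$, this is a contradiction. Part (i) is proved.

### 7.3. False alarms and duty cycles of DE-Quota

A sample of size $n\le m$ on $j$ cells has at most $(m+1)^j$ possible empirical distributions. Under a law $f$, each such distribution $p$ has probability at most $e^{-nD(p\|f)}$ (Cover and Thomas, 2006, Section 11.1). Hence

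$$
\mathbb E_f\,e^{nD(\hat p\|f)}\le(m+1)^j=\frac{e^\kappa}{m+1}.\tag{7.5}
$$

Given the past at the start of a block, the sample sizes are fixed and the sensors' samples are independent. So (7.5) applies conditionally. We regard the statistics as continuing after the alarm.

**False alarms.** We have $e^{W_{b,\ell}}\le1+e^{W_{b-1,\ell}}e^{G_{b,\ell}-\kappa}$. Expanding the product and using induction on $b$ gives, for every set $V$ of sensors,

$$
\mathbb E_\infty\prod_{\ell\in V}e^{W_{b,\ell}}\le\Big(1+\frac{1+1/m}{m+1}\Big)^{|V|}=(1+1/m)^{|V|}.
$$

By (4.1) and Markov's inequality, $\mathbb P_\infty(\tau\le n)\le n2^Le^{-h}=n\alpha/2$. Thus

$$
\mathbb E_\infty\tau\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge1/\alpha .
$$

Also, $\mathbb P_\infty(W_{b,\ell}>0)\le\mathbb E_\infty e^{W_{b-1,\ell}+G_{b,\ell}-\kappa}\le1/m$. This proves the claim about messages.

**Duty cycles.** Let $\Phi_{b,k}=e^{W_{b,k}}\mathbb I\{W_{b,k}>0\}$. By (7.5), its conditional mean at the start of block $b$ is at most $(1+\Phi_{b-1,k})/(m+1)$.

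Let $\nu=\lceil(\tau\wedge n)/m\rceil$ and $y_k=\mathbb E_\infty\sum_{b=1}^{\nu}\Phi_{b-1,k}$. The event $\{\nu\ge b\}$ is known at the start of block $b$, and $\Phi_{0,k}=0$. Therefore

$$
y_k\le\mathbb E_\infty\sum_{b=1}^\nu\Phi_{b,k}\le\frac{\mathbb E_\infty\nu+y_k}{m+1},
$$

and so $y_k\le\mathbb E_\infty\nu/m$.

It follows that sensor $\ell$ is alert in at most $L\,\mathbb E_\infty\nu/m$ of the first $\nu$ blocks on average. Its expected number of observations up to $\tau\wedge n$ is then at most $(m_\ell+L)\mathbb E_\infty\nu$. Since $\nu\le(\tau\wedge n)/m+1$ and $m^2\alpha\le1$,

$$
\mathsf{PDC}_\ell(\Pi_{\rm Q})\le(\beta_\ell m-1)(1/m+\alpha)\le\beta_\ell .
$$

The same computation holds with $\tau$ replaced by $\infty$.

### 7.4. The delay of DE-Quota

Fix $\epsilon$, take $r$ and $\rho_0$ from Lemma 7.1, and let $\rho\in[\rho_0,r]$. We show that, for all $\gamma$ and $d$,

$$
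\mathbb P_\gamma(\tau\ge\gamma+d\mid\boldsymbol{\mathcal I}_{\gamma-1})\le\exp\big\{(1+o(1))\rho A-(1-o(1))\,dK(\rho)\big\}.\tag{7.6}
$$

All $o(\cdot)$ terms here are uniform in $\rho$, $\gamma$, $d$, the history and the duty cycles.

We have $\kappa=O(\log^2A)$, $m=o(A)$ and $m\beta_*\ge A^{(1-c)/2}$. By Lemma 7.1(a), $(1-\epsilon)\beta_*I/r\le K(\rho)\le\rho I$. Hence

$$
\kappa^2=o(m\beta_*),\qquad\kappa=o(mK(\rho)),\qquad mK(\rho)=o(\rho A),\qquad h'\sim A .\tag{7.7}
$$

In particular, (7.6) is trivial for $d<3m$. Otherwise the slots $\gamma,\ldots,\gamma+d-1$ contain $N+1$ consecutive complete blocks, where $N=\lfloor d/m\rfloor-2$. Sums over $b$ below run over the first $N$ of these blocks.

Define

$$
G'_{b,\ell}=n_{b,\ell}\,D(\hat p_{b,\ell}\|f^{(j)}_{1,\ell}),
$$

which measures how atypical a block is after the change. By (7.5),

$$
\mathbb E_\gamma\Big[\exp\Big(\sum_{b,\ell}G'_{b,\ell}\Big)\,\Big|\,\boldsymbol{\mathcal I}_{\gamma-1}\Big]\le e^{NL\kappa}.\tag{7.8}
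$$

On $\{\tau\ge\gamma+d\}$, there is no alarm by the end of the last of the $N+1$ blocks. By (4.1) and the recursion for $W$,

$$
\sum_{b,\ell}G_{b,\ell}\le h'+NL\kappa .\tag{7.9}
$$

It remains to bound $\sum_{b,\ell}(G'_{b,\ell}+\rho G_{b,\ell})$ from below. We do this for every sample path.

**Alert sensors.** By (R1) for the quantized laws,

$$
G'_{b,\ell}+\rho G_{b,\ell}\ge mR^{(j)}_\ell(\rho)\ge(1-o(1))\,mR_\ell(\rho).
$$

The last step is trivial for an unaffected sensor. For an affected one, the functions $R_\ell^{(j)}(\rho)/\rho$ extend continuously to $[0,r]$. By (R2) and (R3), they increase to a positive continuous limit. Dini's theorem makes the convergence uniform.

**Dozing sensors.** Call a dozing sensor *surprised* if $G_{b,\ell}>\kappa^2$. If it is not surprised, then (R1) gives, for each fixed $\rho'>0$,

$$
G'_{b,\ell}\ge m_\ell R^{(j)}_\ell(\rho')-\rho'\kappa^2 .
$$

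Use $m_\ell\sim m\beta_\ell$, (7.7) and (R3), and then let $\rho'\to\infty$. We obtain

$$
G'_{b,\ell}\ge(1-o(1))\,m\beta_\ell J_\ell .
$$

When $J_\ell=0$, this holds simply because $G'_{b,\ell}\ge0$.

**Combining the sensors.** The set of alert sensors is closed. So in every block with no surprised sensor,

$$
\sum_\ell(G'_{b,\ell}+\rho G_{b,\ell})\ge(1-o(1))\,mK(\rho).
$$

A surprised sensor has $W_{b,\ell}>\kappa^2-\kappa$, and its statistic falls by at most $\kappa$ per block. It therefore stays alert for the next $\lfloor\kappa\rfloor$ blocks. Hence at most $L(1+N/\kappa)$ of the $N$ blocks contain a surprise. Those blocks contribute nonnegative amounts, and $\kappa\to\infty$. Thus

$$
\sum_{b,\ell}(G'_{b,\ell}+\rho G_{b,\ell})\ge(1-o(1))\,NmK(\rho)-LmK(\rho).\tag{7.10}
$$

Subtract $\rho$ times (7.9) from (7.10), and apply Markov's inequality with (7.8). The logarithm of the left side of (7.6) is at most

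$$
\rho h'+(1+\rho)NL\kappa+LmK(\rho)-(1-o(1))\,NmK(\rho).
$$

Since $Nm\ge d-3m$, the estimates (7.7) now give (7.6).

**Conclusion.** Choose $\rho$ as in Lemma 7.1(b). Then (7.6) gives

$$
\mathsf{WLAT}_\delta(\Pi_{\rm Q})\le1+(1+o(1))\frac{B+\rho A}{K(\rho)}\le(1+o(1))\frac T{1-\epsilon}.
$$

Next take $\rho=\rho_0$, so that $\rho_0A\to\infty$. Cap the bound (7.6) at one and sum over $d\ge1$. By Lemma 7.1(a),

$$
\mathsf{WADD}(\Pi_{\rm Q})\le(1+o(1))\frac{\rho_0A+1}{K(\rho_0)}\le(1+o(1))\frac A{(1-\epsilon)I}.
$$

Since $\epsilon$ is arbitrary, part (ii) follows. ∎

## 8. CONCLUSIONS

For a fixed network of independent sensors, we found the first-order optimal guaranteed delay as a function of the false alarm rate, the reliability, the duty cycles and the wake-up links, throughout the range (2.2). Binary messages and ignorance of the post-change laws cost nothing to first order. Sleeping and the absence of feedback can have a first-order cost, and the minimum cut (5.1) gives that cost exactly.

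The result is asymptotic. The error terms are not uniform over the post-change densities, and the parameters of DE-Quota were chosen to simplify the proof and would need tuning at moderate false alarm rates. Second-order terms and dependent sensors are not treated here.
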